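# Quantitative Resilience of Integrators of Mixed Orders: A Müntz Law for the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that loses control authority over some actuators may still reach its targets, only later. Its quantitative resilience is the worst ratio of the reach times before and after the fault. Bouvier, Xu and Ornik proved that this ratio equals $r_q^{1/k}$ for an integrator of order $k$, where $r_q$ is its value at order one. We determine what remains of this law when the outputs have different orders. We consider systems that start at rest, have box input constraints and are resilient at order one. For every finite set $K$ of orders and every $r_q\in(0,1)$, we identify the worst possible quantitative resilience exactly, as a concentration constant for Müntz polynomials. It is at least
$$\frac{4}{e^2}\,r_q^{1/\min K}\exp\Big(-2\sum_{k\in K}\frac1k\Big),$$
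for any number of lost actuators, and the constant $4/e^2$ is optimal. For $r_q\le 1/2$, a system with one stuck actuator attains this bound up to an absolute factor. A modified formula has the same accuracy for all $r_q$. Consequently, $r_q$ bounds the slowdown uniformly over all systems with orders in a given set if and only if the reciprocals of these orders have a finite sum.

***Index terms*** — quantitative resilience, relative degree, time-optimal control, Müntz polynomials

## 1 Introduction

Redundant actuators allow a vehicle to finish its mission after a fault. One of the harshest faults is a *loss of control authority*: some actuators keep their full range but stop obeying, and the controller can only measure what they do. Quantitative resilience was introduced in [1] to measure the resulting delay.

Bouvier, Xu and Ornik [2] studied this quantity for the integrators $x^{(k)}=\bar B\bar u$ starting at rest. For one lost actuator, they computed its value $r_q$ at order one with two linear programs. They then proved that its value at order $k$ is $r_q^{1/k}$, so that extra integrators improve resilience. One of their motivations is feedback linearization. That procedure, however, gives each output its own relative degree [3]. Different orders also arise as soon as a mission prescribes a position along one axis and a speed along another.

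Later work does not cover this situation. The bounds on quantitative resilience in [4], [5] rely on Lyapunov functions and need a Hurwitz state matrix, which excludes integrators. The metric of [6] compares control energies instead of times.

We show that mixed orders are governed by the sum $\sum 1/k$ from Müntz's approximation theorem. The closest mathematical results come from that area. Clarkson and Erdős [7] and Schwartz [8] bounded the coefficients of Müntz polynomials. Borwein and Erdélyi [9] proved a Remez-type inequality when the sum converges, with a constant depending on the exponents. The scale $\exp(-2\sum 1/k)$ is also known. It underlies Lorentz's theorem on incomplete polynomials [10], and Stefánsson [11] bounded the smallest zero of a Müntz–Legendre polynomial with exponents $\lambda_j$ from below by $\exp(-4\sum_j 1/(2\lambda_j+1))$. Our problem calls for a two-sided $L_1$ estimate that is uniform in the exponents and in the level of concentration. We do not know of one in the literature, and we prove it here. Its ingredients, zero counting and rational Mellin transforms, are classical [12].

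This paper makes three contributions. First, we find the best guarantee for mixed orders that can be deduced from $r_q$ and the set of orders, for possibly nonsymmetric input bounds and any number of lost actuators. Second, we bound this guarantee from below in closed form, with an optimal constant. Third, we evaluate it up to absolute factors and show that one stuck actuator attains it to that accuracy. In particular, adding integrators to only some outputs can lower resilience by an arbitrarily large factor, given enough outputs.

Section 2 states the problem and Section 3 describes the reachable targets. Section 4 establishes the exact worst case, which Section 5 evaluates. Section 6 gives examples. The estimates on Müntz polynomials are proved in Appendix A.

*Notation:* The positive integers are $\mathbb N$, and $[\![a,b]\!]$ is the set of integers from $a$ to $b$. We write $y^\pm:=\max\{\pm y,0\}$, and $\mathbf 1$ is the vector of ones. A compact convex set $Z$ has support function $h_Z(v):=\max_{z\in Z}v^\top z$. If $0$ is interior to $Z$, its gauge is $d\mapsto\min\{T\ge0:d\in TZ\}$.

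## 2 Preliminaries and Problem Statement

Fix a vector of orders $\mathbf k=(k_1,\dots,k_n)\in\mathbb N^n$ and a constant matrix $\bar B=[B\ C]$, with $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{n\times p}$. We consider
$$x_i^{(k_i)}(t)=\big(Bu(t)+Cw(t)\big)_i,\qquad x(0)=x_0,\qquad x_i^{(l)}(0)=0\ \text{ for } l\in[\![1,k_i-1]\!]. \tag{1}$$
The inputs are measurable and take values in the boxes $U_c=\prod_j[u_j^{min},u_j^{max}]$ and $W_c=\prod_j[w_j^{min},w_j^{max}]$. In the *initial system* the controller chooses both $u$ and $w$. In the *malfunctioning system* it chooses only $u$. The next two definitions are those of [2], with $\mathbf k$ in place of a common order.

**Definition 1:** System (1) is *resilient* if for every $d\in\mathbb R^n$ and every $w$ there are $u$ and $T$ such that $x(T)-x_0=d$.

**Definition 2:** The *nominal reach time*, the *malfunctioning reach time* and the *quantitative resilience* are
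$$T^*_{\mathbf k,N}(d):=\inf_{u,w}\{T\ge0:x(T)-x_0=d\},\qquad T^*_{\mathbf k,M}(d):=\sup_w\inf_u\{T\ge0:x(T)-x_0=d\},$$
$$r_{\mathbf k,q}:=\inf_{d\ne0}\frac{T^*_{\mathbf k,N}(d)}{T^*_{\mathbf k,M}(d)}.$$

As in [2], the control $u$ may depend on the whole signal $w$. Remark 1 removes this assumption when the input bounds are symmetric.

The *system of order one* has the same matrices and bounds as (1), with $\mathbf k=\mathbf 1$. Its quantitative resilience is denoted $r_q$. Theorem 3 of [2] states that if this system is resilient and all $k_i$ equal $k$, then $r_{\mathbf k,q}=r_q^{1/k}$.

Let $K=\{\kappa_1<\dots<\kappa_\nu\}\subset\mathbb N$ and $r\in(0,1)$. We denote by $\mathcal S(K,r)$ the class of systems (1), with any $n$, $m$ and $p$, such that $\{k_1,\dots,k_n\}=K$ and the system of order one is resilient with $r_q=r$.

**Problem 1:** Determine how small $r_{\mathbf k,q}$ can be on $\mathcal S(K,r)$.

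## 3 Dynamics of the Initial and Malfunctioning Systems

Let $X:=CW_c$ and $Y:=BU_c$, and let $C_j$ be the columns of $C$. In a direction $v$, the authority that survives the fault and the authority that is lost are
$$\mu(v):=h_Y(v)-h_X(-v),\qquad \delta(v):=h_X(v)+h_X(-v)=\sum_{j=1}^p(w_j^{max}-w_j^{min})\,|C_j^\top v|. \tag{2}$$
Their sum is $h_{X+Y}$. Note that $\delta$ is even, whether or not the bounds are symmetric.

We first restate the order one theory of [2] in these terms. The cancellation of $w$ used below is standard in differential games [13].

**Proposition 1:** The system of order one is resilient if and only if $\mu(v)>0$ for all $v\neq0$. In that case
$$r_q=\min_{v\ne0}\frac{\mu(v)}{\mu(v)+\delta(v)}.$$

*Proof.* Suppose that $\mu(v)\le0$ for some $v\ne0$. The constant $w$ minimizing $v^\top Cw$ keeps $v^\top\dot x\le0$, so $d=v$ is never reached.

Otherwise, the compact convex set
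$$Z:=\bigcap_{\xi\in X}(\xi+Y)=\{z:v^\top z\le\mu(v)\text{ for all }v\}$$
has $0$ in its interior. If $d/T\in Z$, the controller can hold $Bu(t)+Cw(t)=d/T$ against any $w$, for instance with the admissible $u(t)$ of least norm. It then reaches $d$ at time $T$.

If $d/T\notin Z$, then $d/T\notin Cw+Y$ for some constant $w$. This set is convex and contains $0$, so this $w$ prevents arrival at all times up to $T$.

Hence the malfunctioning reach time is the gauge of $Z$. Likewise, the nominal reach time is the gauge of $X+Y$. Thus $r_q$ is the largest $r$ with $r(X+Y)\subseteq Z$, that is, with $r(\mu+\delta)\le\mu$. ∎

For general orders, let $D(s)$ be the diagonal matrix with entries $s^{k_i-1}/(k_i-1)!$. Then
$$x(T)-x_0=\int_0^TD(s)\big(Bu(T-s)+Cw(T-s)\big)\,ds. \tag{3}$$

**Proposition 2:** Let $d\in\mathbb R^n$ and $T>0$.

(a) If the initial system reaches $d$ at time $T$, then $\eta^\top d\le\int_0^T(\mu+\delta)(D(s)\eta)\,ds$ for all $\eta\in\mathbb R^n$.

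(b) If $\eta^\top d\le\int_0^T\mu(D(s)\eta)\,ds$ for all $\eta\in\mathbb R^n$, then $T^*_{\mathbf k,M}(d)\le T$.

*Proof.* Part (a) follows from (3). For (b), fix $w$ and set $d_w:=d-\int_0^TD(s)Cw(T-s)\,ds$. For every $\eta$,
$$\eta^\top d_w\le\int_0^T\big(\mu(D(s)\eta)+h_X(-D(s)\eta)\big)\,ds=\int_0^Th_Y(D(s)\eta)\,ds.$$
The right side is the support function of the set of all vectors $\int_0^TD(s)Bu(T-s)\,ds$. This set is convex, and it is compact because the admissible controls form a weak-$*$ compact set. It therefore contains $d_w$. ∎

For a system in $\mathcal S(K,r)$, the set $X+Y$ is a neighborhood of $0$. The constant net input with components $k_i!\,d_i/T^{k_i}$ is then admissible for large $T$, so $T^*_{\mathbf k,N}(d)$ is finite.

## 4 Quantitative Resilience

The functions $s\mapsto C_j^\top D(s)\eta$ belong to the Müntz space
$$\mathcal M_K:=\operatorname{span}\{t^{k-1}:k\in K\}.$$
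The variable $s$ is the time left before arrival. What matters is how much of its mass such a function can place near $s=0$.

**Definition 3:** The *concentration constant* $\Theta_K(r)$ is the largest $\theta\in[0,1]$ such that
$$\int_0^\theta|f|\le r\int_0^1|f|\qquad\text{for all }f\in\mathcal M_K. \tag{4}$$

It is positive because $\mathcal M_K$ has finite dimension. Taking $f=t^{\kappa_1-1}$ gives $\Theta_K(r)\le r^{1/\kappa_1}$, with equality when $K$ has one element.

**Proposition 3:** Every system in $\mathcal S(K,r)$ is resilient and satisfies $r_{\mathbf k,q}\ge\Theta_K(r)$.

*Proof.* Let $\theta:=\Theta_K(r)$, and suppose that the initial system reaches $d\neq0$ at time $\theta T$. Since $\mathcal M_K$ is invariant under dilations, (4) gives
$$(1-r)\int_0^{\theta T}|f|\le r\int_{\theta T}^T|f|\qquad\text{for all }f\in\mathcal M_K.$$
Fix $\eta$ and write $v(s):=D(s)\eta$. We apply this inequality to each $C_j^\top v(s)$ and sum with the weights of (2). Proposition 1 gives $r\delta\le(1-r)\mu$, so
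$$\int_0^{\theta T}\delta(v(s))\,ds\le\frac r{1-r}\int_{\theta T}^T\delta(v(s))\,ds\le\int_{\theta T}^T\mu(v(s))\,ds.$$
With Proposition 2(a), this yields $\eta^\top d\le\int_0^T\mu(v(s))\,ds$. Proposition 2(b) then gives $T^*_{\mathbf k,M}(d)\le T$. Hence $T^*_{\mathbf k,M}(d)\le T^*_{\mathbf k,N}(d)/\theta<\infty$. ∎

To show that this guarantee is sharp, we use a system with $\nu$ outputs and $\nu+1$ actuators, one of which is lost. For $\varepsilon>0$, let
$$x_1^{(\kappa_1)}=u_1+w,\qquad x_j^{(\kappa_j)}=u_1+w+\varepsilon u_j\quad\text{for } j\in[\![2,\nu]\!], \tag{5}$$
with $|u_1|\le\frac{1+r}2$, $|w|\le\frac{1-r}2$ and $|u_j|\le1$ for $j\ge2$. Here
$$\mu(v)=r|\mathbf 1^\top v|+\varepsilon\sum_{j\ge2}|v_j|,\qquad\delta(v)=(1-r)|\mathbf 1^\top v|.$$
Thus $\mu(v)>0$ for $v\ne0$, and $r\delta\le(1-r)\mu$ with equality at $v=(1,0,\dots,0)$. By Proposition 1, system (5) belongs to $\mathcal S(K,r)$. So does a system made of $p$ independent copies of (5), because $\mu$ and $\delta$ add over the copies.

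**Proposition 4:** Let $\theta\in(0,1]$ and $f\in\mathcal M_K$.

(a) Assume that
$$\int_0^\theta|f|>\int_0^1(rf^++f^-). \tag{6}$$
Then for small $\varepsilon$, system (5) has $r_{\mathbf k,q}\le\theta$, and a constant $w$ suffices to force this ratio.

(b) Assume that $\int_0^\theta|f|>r\int_0^1|f|$. Then for small $\varepsilon$ and large $p$, the system made of $p$ copies of (5) has $r_{\mathbf k,q}\le\theta$.

*Proof.* Write $f(s)=\eta^\top D(s)\mathbf 1$ and choose the target
$$d:=\int_0^\theta D(s)\mathbf 1\operatorname{sgn}f(s)\,ds.$$
The initial system reaches $d$ at time $\theta$, and $\eta^\top d=\int_0^\theta|f|$. It suffices to find an undesirable input that prevents arrival at every $T\in(0,1]$. For such $T$, formula (3) gives
$$\eta^\top(x(T)-x_0)\le\int_0^Tf(s)\,(u_1+w)(T-s)\,ds+\varepsilon\|\eta\|_1. \tag{7}$$

(a) Take $w=-\frac{1-r}2$. Then $u_1+w\in[-1,r]$, so the right side of (7) is at most $\int_0^1(rf^++f^-)+\varepsilon\|\eta\|_1$. This is less than $\eta^\top d$ for small $\varepsilon$.

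(b) The controller chooses its arrival time after seeing $w$, so an input tuned to one arrival time is not enough. We let each copy block its own window of times. Give every copy the target $d$, and in copy $i\in[\![1,p]\!]$ apply
$$w(t)=-\tfrac{1-r}2\operatorname{sgn}f(i/p-t).$$
Given $T\in(0,1]$, consider copy $i=\lceil pT\rceil$ and let $\tau:=i/p-T\in[0,1/p)$. With $L:=\max_{[0,1]}|f'|$, we have
$$f(s)\operatorname{sgn}f(s+\tau)\ge|f(s+\tau)|-L\tau\ge|f(s)|-2L/p\qquad\text{for }s\in[0,T].$$
For this copy, the right side of (7) is thus at most $r\int_0^1|f|+L/p+\varepsilon\|\eta\|_1$. This bound does not depend on $T$, and it is less than $\eta^\top d$ for large $p$ and small $\varepsilon$. ∎

We can now solve Problem 1.

**Theorem 1:** For every finite nonempty $K\subset\mathbb N$ and every $r\in(0,1)$,
$$\inf_{\mathcal S(K,r)}r_{\mathbf k,q}=\Theta_K(r).$$

*Proof.* Proposition 3 gives the lower bound. For each $\theta\in(\Theta_K(r),1]$, some $f\in\mathcal M_K$ violates (4), and Proposition 4(b) provides a system with $r_{\mathbf k,q}\le\theta$. ∎

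For $K=\{k\}$ this value is $r^{1/k}$, in agreement with [2].

**Remark 1:** With symmetric bounds, the guarantee needs no knowledge of future values of $w$. Indeed, $h_{X+Y}(v)$ is then a nonnegative combination of the $|\bar B_j^\top v|$. In the notation of Proposition 3, inequality (4) gives
$$\eta^\top d\le\int_0^{\theta T}h_{X+Y}(v(s))\,ds\le r\int_0^Th_{X+Y}(v(s))\,ds.$$
Hence $d$ is reached at time $T$ by a net input $z(t)\in r(X+Y)\subseteq Z$. The controller realizes it by solving $Bu(t)=z(t)-Cw(t)$ at each instant.

## 5 Dependence on the Orders

We now evaluate $\Theta_K(r)$. For an integer $\ell\ge0$, define
$$H_\ell:=\sum_{\ell<j\le\nu}\frac1{\kappa_j},\qquad\Pi_K:=\prod_{j=2}^\nu\frac{\kappa_j+\kappa_1}{\kappa_j-\kappa_1}.$$
Thus $H_0=\sum_{k\in K}1/k$, and $H_\ell$ omits the $\ell$ smallest orders.

The Mellin transform of $f=\sum_ja_jt^{\kappa_j-1}$ is
$$F(z):=\int_0^1f(t)t^z\,dt=\sum_{j}\frac{a_j}{z+\kappa_j}.$$
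By partial fractions, every real rational function that vanishes at infinity and has only simple poles, all in $-K$, is such a transform. After the substitution $t=e^{-s}$, Plancherel's theorem reads
$$\int_0^1t^{2c+1}f(t)^2\,dt=\frac1{2\pi}\int_{\mathbb R}|F(c+iy)|^2\,dy\qquad\text{for } c\ge0. \tag{8}$$

**Theorem 2:** Every system in $\mathcal S(K,r)$ satisfies
$$r_{\mathbf k,q}\ \ge\ \Theta_K(r)\ \ge\ \Big(\frac r{2\Pi_K}\Big)^{1/\kappa_1}\ \ge\ \frac4{e^2}\,r^{1/\kappa_1}e^{-2H_0}. \tag{9}$$
The bound $r_{\mathbf k,q}\ge\frac4{e^2}r^{1/\kappa_1}e^{-2H_0}$ fails for some $K$, $r$ and some system if $4/e^2$ is replaced by any larger constant.

*Proof.* The inequalities follow from Proposition 3 and Lemma 2, together with $2^{-1/\kappa_1}e^{-2H_1}\ge e^{-2H_0}$.

For optimality, let $K=[\![\kappa,\kappa^2]\!]$, and let $f\in\mathcal M_K$ have the transform
$$F(z)=\frac1{\kappa+z}\prod_{j\ge2}\frac{\kappa_j-z}{\kappa_j+z}.$$
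The coefficient of $t^{\kappa-1}$ in $f$ is $\Pi_K$, and (8) gives $\int_0^1tf^2=1/(2\kappa)$.

Let $\theta_0:=\Theta_K(1/2)$. By (9), $\ln(1/\theta_0)=O(\ln\kappa)$. The Cauchy–Schwarz inequality then gives, for large $\kappa$,
$$\int_0^1|f|\le2\int_{\theta_0}^1|f|\le2\sqrt{\frac{\ln(1/\theta_0)}{2\kappa}}\le1.$$

Fix such a $\kappa$ and let $r\to0$. Then $\theta:=\Theta_K(r)\to0$, and (4) yields $r\ge\int_0^\theta|f|=(1+o(1))\,\Pi_K\theta^\kappa/\kappa$. Using identity (12) of Appendix A, we obtain
$$\limsup_{r\to0}\frac{\Theta_K(r)}{r^{1/\kappa}e^{-2H_0}}\le\Big(\frac{\kappa}{\Pi_K}\Big)^{1/\kappa}e^{2H_0}=\exp\Big(\frac{2+\ln\kappa}\kappa-\frac1\kappa\sum_{j\ge2}\psi(\kappa_j/\kappa)\Big).$$
The function $\psi$ of Appendix A is decreasing, so $\frac1\kappa\sum_{j\ge2}\psi(\kappa_j/\kappa)\ge\int_{1+1/\kappa}^\kappa\psi$. This integral tends to $2-2\ln2$ as $\kappa\to\infty$. The upper limit of the right side is thus at most $4/e^2$, and Theorem 1 concludes the proof. ∎

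When $r$ is close to $1$, the lost actuators are weak and (9) can be improved. The correction consists in dropping about $\ln\frac1{1-r}$ of the smallest orders from the sum.

**Theorem 3:** For a finite nonempty $K\subset\mathbb N$ and $r\in(0,1)$, let
$$\ell:=\Big\lfloor\ln\frac1{1-r}\Big\rfloor,\qquad E_K(r):=r^{1/\kappa_1}e^{-2H_\ell}.$$
Then
$$\frac1{200}\,E_K(r)\ \le\ \Theta_K(r)\ \le\ 4e^9\,E_K(r). \tag{10}$$
Moreover, for small $\varepsilon$ system (5) has $r_{\mathbf k,q}\le4e^9E_K(r)$, and this ratio is forced by its single lost actuator being stuck at a constant value.

*Proof.* We begin with the lower bound. If $\ell\le2$ or $\nu=1$, then $H_0\le H_\ell+3/2$, and (9) gives $\Theta_K(r)\ge4e^{-5}E_K(r)$.

Otherwise, let $N:=\min\{\lfloor\ell/3\rfloor,\nu-1\}\ge1$. Then $r/(1-r)\ge e^{3N}-1\ge10^N$, so Lemma 3 applies. If $N=\nu-1$, then $H_{N+1}=0$. If not, then $N+1>\ell/3$, and $\kappa_j\ge j$ gives
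$$H_{N+1}-H_\ell\le\sum_{N+1<j\le\ell}\frac1j\le\ln3.$$
In both cases $\Theta_K(r)\ge e^{-2H_\ell}/(9e^3)\ge E_K(r)/200$.

For the remaining claims, Propositions 3 and 4(a) show that it suffices to satisfy (6) with some $\theta\le\min\{1,4e^9E_K(r)\}$. Let $\sigma:=4r^{1/\kappa_1}$, so that $4e^9E_K(r)=\sigma e^{9-2H_\ell}$. We distinguish three cases.

*Case 1: $H_\ell\le9/2$.* Take $f=t^{\kappa_1-1}$ and $\theta=\min\{1,\sigma\}$. Then (6) reads $\theta^{\kappa_1}>r$, which holds.

*Case 2: $H_\ell>9/2$ and $\sigma\ge1$.* Take $\theta=e^{7-2H_\ell}$ and $f$ from Lemma 4. Since $1-r>e^{-\ell-1}$,
$$\int_0^\theta|f|-\int_0^1(rf^++f^-)\ge(1-r)\int_0^\theta f-\int_\theta^1|f|\ge e^{-\ell-1}(1-e^{-2})-e^{-\ell-2}>0.$$

*Case 3: $H_\ell>9/2$ and $\sigma<1$.* Here $r<1/4$, so $\ell=0$. The negative part of $f$ is costly in (6), and we remove it by averaging.

The shifted set $K+1$ has reciprocal sum at least $H_0-\sum_k\frac1{k(k+1)}\ge H_0-1>7/2$. Apply Lemma 4 and then Lemma 1 to $K+1$. After normalization, we obtain $\theta_1\le e^{9-2H_0}<1$ and $g=t^{\kappa_1}\phi(t)\in\mathcal M_{K+1}$, with $\phi$ nonnegative and nonincreasing on $[0,\theta_1]$ and
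$$\int_0^{\theta_1}g=1\ge\int_{\theta_1}^1|g|.$$
Let $f(t):=t^{-2}\int_0^tg$. Then $f\in\mathcal M_K$ and $0\le f(t)\le2t^{-2}$ on $(0,1]$.

On $[0,\theta_1]$, the function $f(t)/t^{\kappa_1-1}=\int_0^1s^{\kappa_1}\phi(st)\,ds$ is nonincreasing, and its value at $\theta_1$ is $\theta_1^{-\kappa_1-1}$. Therefore
$$\int_0^{\theta_1}f\ge\frac1{\kappa_1\theta_1},\qquad\int_{\theta_1}^1f\le\frac2{\theta_1},\qquad\int_0^{\sigma\theta_1}f\ge\sigma^{\kappa_1}\int_0^{\theta_1}f.$$
Together these give
$$\int_0^{\sigma\theta_1}f\ge\frac{4^{\kappa_1}\,r}{1+2\kappa_1}\int_0^1f>r\int_0^1f,$$
which is (6) for $\theta=\sigma\theta_1$. ∎

For $r\le1/2$ we have $\ell=0$, so the closed form in (9) is correct up to an absolute factor for every $K$. The two theorems also decide for which families of orders $r_q$ gives a uniform guarantee.

**Corollary 1:** Let $\Lambda\subseteq\mathbb N$ be nonempty and let $r\in(0,1)$. The infimum of $r_{\mathbf k,q}$ over all classes $\mathcal S(K,r)$ with $K\subseteq\Lambda$ is positive if and only if
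$$\sum_{k\in\Lambda}\frac1k<\infty.$$
The same criterion holds if only one actuator is lost and its input is constant.

*Proof.* If the series converges, Theorem 2 gives the uniform bound $\frac{4r}{e^2}\exp(-2\sum_{k\in\Lambda}1/k)$. If it diverges, let $K$ run through the initial segments of $\Lambda$. The index $\ell$ is fixed by $r$, so $H_\ell\to\infty$, and Theorem 3 applies. ∎

## 6 Numerical Examples

### 6.1 Prescribing a Speed and a Position

Let $K=\{1,2\}$ and $0<\theta\le r$. By the proof of Lemma 1, it suffices to test (4) on $f=t_0-t$ with $t_0\in[\theta,1]$. For this $f$,
$$r\int_0^1|f|-\int_0^\theta|f|=r\big(t_0^2-t_0+\tfrac12\big)-t_0\theta+\tfrac12\theta^2.$$
The minimum occurs at $t_0=(r+\theta)/(2r)$. It is nonnegative exactly when $(r-\theta)^2\ge2(1-r)\theta^2$. Hence
$$\Theta_{\{1,2\}}(r)=\frac r{1+\sqrt{2(1-r)}}. \tag{11}$$

Take $r_q=1/2$. The worst slowdown is $2$ when all outputs are speeds, and $\sqrt2$ when all are positions. For a mixture, one might expect a value between the two. Instead, (11) shows that it can approach $4$.

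One stuck actuator comes close to this value. For $f=\frac23(1+\theta)-t$, condition (6) holds for every $\theta\in(2-\sqrt3,\,1/2]$, so the slowdown can approach $2+\sqrt3\approx3.73$.

To see the cause, set $\varepsilon=0$ in (5), which then describes a cart with speed $x_1$ and position $x_2$. The healthy cart reaches speed $1$ at position $1/2$ in unit time. The faulty cart has acceleration in $[-1,1/2]$ and needs a longer run-up. It accelerates backward for a time $1/\sqrt3$ and then forward for a time $2+2/\sqrt3$.

### 6.2 Many Orders

The table lists the worst slowdown $1/\Theta_K(1/2)$ given by Theorem 3, up to absolute factors.

| Orders $K$ | $\sum_{k\in K}1/k$ | Worst slowdown |
|---|---|---|
| $1,2,\dots,N$ | $\ln N+O(1)$ | $N^2$ |
| odd integers up to $N$ | $\frac12\ln N+O(1)$ | $N$ |
| primes up to $N$ | $\ln\ln N+O(1)$ | $(\ln N)^2$ |
| squares up to $N$ | $O(1)$ | $1$ |
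| $N,N+1,\dots,\alpha N$, with $\alpha\in\mathbb N$ | $\ln\alpha+O(1)$ | $\alpha^2$ |

For a common order $k$, the slowdown tends to $1$ as $k$ grows. The last row shows that mixed orders can keep it large even when every order is large.

For $K=[\![1,N]\!]$ and $r_q=1-e^{-\ell}$ with $\ell\in[\![1,N]\!]$, the worst slowdown is of order $(N/\ell)^2$. To guarantee a bounded slowdown from $r_q$ alone, $1-r_q$ must therefore be exponentially small in $N$.

## 7 Conclusion and Future Work

For integrators that start at rest and are resilient at order one, the best extension of the $k$-th root law to mixed orders is the guarantee $r_{\mathbf k,q}\ge\Theta_K(r_q)$. We evaluated it up to absolute factors for all $K$ and $r_q$. It is uniform over a family of orders exactly when their Müntz sum converges.

Three questions remain open. The exact value in Theorem 1 is approached with many lost actuators, while for a single one we know the worst case only up to the constants in (10), which we did not optimize. Our results concern the worst system of a class, so an efficient computation of $r_{\mathbf k,q}$ for a given system is still needed. Finally, the causal controller of Remark 1 is limited to symmetric bounds.

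## Appendix A: Estimates for Müntz Polynomials

**Lemma 1:** Let $\theta\in(0,1)$. The ratio $\int_0^\theta|f|\big/\int_\theta^1|f|$ attains its maximum over $\mathcal M_K\setminus\{0\}$ at some $f=t^{\kappa_1-1}\phi(t)$ with $\phi$ nonnegative and nonincreasing on $[0,\theta]$.

*Proof.* This is clear for $\nu=1$, so let $\nu\ge2$. The convex functional $\int_0^\theta|f|$ attains its maximum on the ball $\{\int_\theta^1|f|\le1\}$ at an extreme point $f$. Zeros are counted with multiplicity below.

Suppose that $f$ has at most $\nu-2$ zeros in $[\theta,1]$. The elements of $\mathcal M_K$ vanishing at these zeros form a space of dimension at least $2$. It contains some $g\ne0$ with $\int_\theta^1g\operatorname{sgn}f=0$. Since $g/f$ is bounded on $[\theta,1]$, we have $\int_\theta^1|f\pm\epsilon g|=\int_\theta^1|f|$ for small $\epsilon$. This contradicts extremality.

So $\phi:=f/t^{\kappa_1-1}$ has at least $\nu-1$ zeros in $[\theta,1]$. Let $t_0$ be the smallest. By Rolle's theorem, $\phi'$ has at least $\nu-2$ zeros in $[t_0,1]$. It is a nonzero polynomial with at most $\nu-1$ terms, so by Descartes' rule it has no other positive zero. Thus $\phi$ is monotone on $[0,t_0]$ and vanishes at $t_0$. We conclude by changing the sign of $f$ if necessary. ∎

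The function
$$\psi(x):=\ln\frac{x+1}{x-1}-\frac2x=\sum_{i\ge1}\frac{2}{(2i+1)x^{2i+1}}$$
is positive and decreasing on $(1,\infty)$, with $\int_1^\infty\psi=2-2\ln2$. By the definition of $\Pi_K$,
$$\ln\Pi_K=2\kappa_1H_1+\sum_{j\ge2}\psi(\kappa_j/\kappa_1). \tag{12}$$
Part (a) of the next lemma is a coefficient bound of the classical type found in [7], [8], [12].

**Lemma 2:** The following hold.

(a) The coefficient $a$ of $t^{\kappa_1-1}$ in any $f\in\mathcal M_K$ satisfies $|a|\le2\kappa_1\Pi_K\int_0^1|f|$.

(b) $\Theta_K(r)\ge\big(r/(2\Pi_K)\big)^{1/\kappa_1}$.

(c) $\Pi_K^{-1/\kappa_1}\ge4e^{-2-2H_1}$.

*Proof.* (a) Let $F$ be the Mellin transform of $f$ and let $G(z):=F(z)\prod_j\frac{\kappa_j+z}{\kappa_j-z}$. This function has no pole in the closed left half-plane and vanishes at infinity. On the imaginary axis, $|G|=|F|\le\int_0^1|f|$. The maximum principle extends this bound to $|G(-\kappa_1)|=|a|/(2\kappa_1\Pi_K)$.

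(b) Let $\theta:=(r/(2\Pi_K))^{1/\kappa_1}$. It suffices to check (4) for the maximizer of Lemma 1. For it, $a=\phi(0)$, and (a) gives
$$\int_0^\theta|f|\le\frac{a\,\theta^{\kappa_1}}{\kappa_1}\le r\int_0^1|f|.$$

(c) The $\kappa_j$ are distinct integers and $\psi$ is decreasing, so the sum in (12) is at most $\kappa_1\int_1^\infty\psi$. ∎

**Lemma 3:** If $N\in[\![1,\nu-1]\!]$ and $r/(1-r)\ge10^N$, then $\Theta_K(r)\ge e^{-3-2H_{N+1}}$.

*Proof.* Let $K':=K\setminus\{\kappa_2,\dots,\kappa_{N+1}\}$, $\theta_0:=(4\Pi_{K'})^{-1/\kappa_1}$ and $\theta:=\theta_0/e$. Lemma 2 applied to $K'$ gives
$$e^{-2-2H_{N+1}}\le\theta_0\le\Theta_{K'}(1/2).$$
Let $f$ be the maximizer of Lemma 1 for $K$ and $\theta$, and let $a:=\phi(0)$.

We remove $N$ orders from $f$ with a difference operator. Set $\rho:=e^{-1/N}$ and $(Sf)(t):=\rho f(\rho t)$, so that $St^{k-1}=\rho^kt^{k-1}$. Then
$$g:=\prod_{j=2}^{N+1}(S-\rho^{\kappa_j})\,f\in\mathcal M_{K'}.$$
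This is a combination of $f,Sf,\dots,S^Nf$ whose coefficients have absolute sum at most $2^N$. For $0\le i\le N$,
$$\int_{\theta_0}^1|S^if|=\int_{\rho^i\theta_0}^{\rho^i}|f|\le\int_\theta^1|f|.$$
Hence $\int_0^1|g|\le2\int_{\theta_0}^1|g|\le2^{N+1}\int_\theta^1|f|$. By Lemma 2(a), the coefficient $b$ of $t^{\kappa_1-1}$ in $g$ satisfies
$$b\le\kappa_1\theta_0^{-\kappa_1}2^N\int_\theta^1|f|.$$

On the other hand, $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$ and $N!\ge(N/e)^N$. Therefore
$$b=a\prod_{j=2}^{N+1}(\rho^{\kappa_1}-\rho^{\kappa_j})\ge ae^{-\kappa_1}\prod_{i=1}^N(1-e^{-i/N})\ge ae^{-\kappa_1}5^{-N}.$$
Combining the two bounds gives
$$\int_0^\theta|f|\le\frac{a\,\theta^{\kappa_1}}{\kappa_1}\le10^N\int_\theta^1|f|\le\frac r{1-r}\int_\theta^1|f|.$$
Since $f$ maximizes the ratio, (4) holds at $\theta$. ∎

**Lemma 4:** Let $\ell\ge0$ be an integer with $H_\ell>7/2$, and let $\theta:=e^{7-2H_\ell}$. Some $f\in\mathcal M_K$ satisfies $\int_0^1f=1$ and $\int_\theta^1|f|\le e^{-\ell-2}$.

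*Proof.* Since $H_{\ell+1}>1$, there is a smallest $N\le\nu$ with $H_{\ell+1}-H_N\ge1$. By minimality,
$$H_\ell-H_N\le\frac1{\kappa_{\ell+1}}+1+\frac1{\kappa_N}\le\frac52,$$
so $\theta e^{2H_N}\ge e^2$. The sum $H_{\ell+1}-H_N$ has $N-\ell-1$ terms, each at most $1/\kappa_{\ell+2}$. Hence $N-\ell-1\ge\kappa_{\ell+2}\ge\kappa_1+\ell+1$, and $c:=(N-1)/2$ satisfies $2c\ge\kappa_1+2\ell+1$.

Let $f\in\mathcal M_K$ have the transform
$$F(z)=\prod_{j\le N}\frac{\kappa_j}{\kappa_j+z}\ \prod_{j>N}\frac{\kappa_j-z}{\kappa_j+z}.$$
Then $\int_0^1f=F(0)=1$.

Take $\operatorname{Re}z=c$ and write $Q:=1+|z|^2/\kappa_N^2$. Each factor with $2\le j\le N$ has modulus at most $Q^{-1/2}$, so together they contribute at most $Q^{-c}$.

For the other factors we use $\frac{1-\beta}{1+\beta}\le e^{-2\beta}$ with $\beta=\frac{2kc}{k^2+|z|^2}$, which gives
$$\Big|\frac{k-z}{k+z}\Big|\le\exp\Big(-\frac{2c}k+\frac{2c\,|z|^2}{k(k^2+|z|^2)}\Big).$$
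Because the orders are distinct integers,
$$\sum_{j>N}\frac{|z|^2}{\kappa_j(\kappa_j^2+|z|^2)}\le\int_{\kappa_N}^\infty\frac{|z|^2\,dx}{x(x^2+|z|^2)}=\frac12\ln Q.$$
The factors with $j>N$ thus contribute at most $e^{-2cH_N}Q^c$. The powers of $Q$ cancel, leaving $|F(z)|\le e^{-2cH_N}\kappa_1/|\kappa_1+z|$.

By (8), $\int_0^1t^{2c+1}f^2\le\frac{\kappa_1}2e^{-4cH_N}$. The Cauchy–Schwarz inequality finally yields
$$\int_\theta^1|f|\le\frac{\theta^{-c}}{\sqrt{2c}}\sqrt{\frac{\kappa_1}2}\,e^{-2cH_N}\le\big(\theta e^{2H_N}\big)^{-c}\le e^{-2c}\le e^{-\ell-2}.\qquad∎$$
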